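\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\AV}{\mathfrak{A}}
\newcommand{\Risk}{\mathcal{A}}
\newcommand{\ke}{\kappa_{\varepsilon}}
\newcommand{\sn}{\mathsf{S}}
\newcommand{\cs}{\mathsf{C}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\title{\huge \bf Sharp Limits on the Risk of Cascading Collisions \\ in Time-Delayed Platoons with Uniform Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the choice of a communication graph can reduce the risk of cascading collisions in a platoon with a common time-delay and a common noise magnitude. The design ranges over all undirected graphs with non-negative weights that stabilize the platoon. Liu, Somarakis, and Motee gave a lower estimate of this risk for one existing collision, which is zero unless the sign of a covariance is prescribed. We prove a closed-form lower bound for any number of observed vehicle pairs and any measured distances. The bound equals the infimum over all graphs whenever some vehicle lies outside the observed pairs and the pair of interest, and for every platoon length when one pair is observed. It follows from a description of all conditional distributions that a graph can produce. We also give a stronger bound for graphs whose modal variances are capped, which is attained for one observed pair once the cap exceeds an explicit level. Finally, for at least six vehicles and unknown collision locations, we find the exact platoon length from which a uniformly weighted complete graph has the best worst-case Average Value-at-Risk.
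\end{abstract}

\section{Introduction}

Feedback that acts on delayed information cannot suppress noise completely. In a platoon of vehicles, weak coupling lets the inter-vehicle distances drift, while strong coupling makes them oscillate. Somarakis, Ghaedsharaf, and Motee \cite{SGM} showed that this puts a floor under the variance of each distance, and hence under the risk of a single collision, whatever the communication graph.

The corresponding question for {\it cascading} collisions is harder. Here one conditions on collisions that have already occurred and evaluates the risk at another pair \cite{LSM21,LSM22,LSM}. The graph now affects the conditional mean as well as the conditional variance, so a designer may accept more variance in return for a favorable correlation. A fundamental limit has to account for this exchange.

The closest work is that of Liu, Somarakis, and Motee \cite{LSM}, whose model and Average Value-at-Risk (AV@R) framework we use. Their Theorem 5 is a lower estimate of the best achievable risk after one collision, for graphs whose spectra lie in a fixed compact part of the stability region. It has three branches, according to the sign of the covariance between the two pairs, and the branch for negative covariance is zero. They point out that the estimate need not be reached by any graph, and that their entrywise covariance bounds are difficult to carry over to several collisions. Related bounds are known for a distributionally robust cascading risk \cite{PLAM}, for the entropic value-at-risk of a single collision \cite{PM}, and for cascading failures in first-order consensus networks \cite{LPSM}. As far as we know, the best achievable risk of a cascading collision has not been determined, even after one collision.

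{\it Our Contributions:} We consider $n$ vehicles with equal noise magnitudes, as in the limits of \cite{LSM}, and all stabilizing undirected graphs with non-negative weights.
\begin{itemize}
\item Section \ref{sec:region} describes exactly which conditional statistics these graphs produce, for any number of observed pairs. The description requires that some vehicle is outside the observed pairs and the pair of interest, or that $n\le4$. We show that it can fail otherwise.
\item Section \ref{sec:limits} contains the main result, Theorem \ref{thm:main}. It is a closed-form lower bound on the risk for every snapshot, and it is the exact infimum under the same condition. In particular, it is exact for $m$ collisions when $n\ge 2m+3$, and for one collision when $n\ge3$. We then strengthen the bound for graphs with capped modal variances.
\item Section \ref{sec:minimax} treats collisions at unknown locations. For $n\ge6$, a suitably weighted complete graph has the best worst-case AV@R if and only if $n$ reaches an explicit threshold.
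\end{itemize}
Section \ref{sec:case} evaluates the formulas, and the proofs are in the Appendix.

Our argument differs from that of \cite{LSM} in two ways. We use the variance floor of \cite{SGM} as a matrix inequality, which ties the conditional variance to the conditional mean. We then construct graphs that match the resulting bound. The difficulty in this step is to keep the weights non-negative and the platoon stable at the same time. It is overcome by proving that the variance-minimizing Laplacian eigenvalue always lies in the upper half of the stability interval. The exact values also show that the positive-covariance branch of \cite[Theorem 5]{LSM} needs a correction (Remark \ref{rem:compare}).

\section{Preliminaries}

We write $\bm e_i$ for the standard basis vectors, $\bm 1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. Index sets used as subscripts select subvectors and submatrices. The matrix $D\in\R^{(n-1)\times n}$ has rows $\tilde{\bm e}_i^\top$, where $\tilde{\bm e}_i=\bm e_{i+1}-\bm e_i$, and
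\[
T:=DD^\top .
\]
Thus $T$ is positive definite and tridiagonal, with $2$ on the diagonal and $-1$ next to it. For $W\subseteq\{1,\dots,n\}$, let $\Pi_W$ be the orthogonal projector onto the vectors that are supported on $W$ and sum to zero. We put $\Pi=I_n-\bm 1\bm 1^\top/n$.

A graph $\mathcal G$ is undirected and connected, with weights $k_{ij}=k_{ji}\ge0$. Its Laplacian $L$ has off-diagonal entries $-k_{ij}$ and zero row sums. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $\bm q_1,\dots,\bm q_n$.

\section{Problem Statement}

The positions and velocities of $n\ge3$ vehicles obey
\begin{equation}\label{eq:dyn}
\begin{aligned}
\mathrm d\bm x_t&=\bm v_t\,\mathrm dt,\\
\mathrm d\bm v_t&=-L\bm v_{t-\tau}\,\mathrm dt-\beta L(\bm x_{t-\tau}-\bm r)\,\mathrm dt+g\,\mathrm d\bm\xi_t .
\end{aligned}
\end{equation}
Here $\tau>0$ is the time-delay, $\beta>0$ weights the position feedback, $g>0$ is the noise magnitude, and $\bm\xi_t$ is a standard Brownian motion in $\R^n$. The vector $\bm r=[r,2r,\dots,nr]^\top$ encodes the target distance $r>0$. Pair $i$ consists of vehicles $i$ and $i+1$, and $\bar d_i$ is their steady-state distance.

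A {\it snapshot} is an observation $\bar{\bm d}_\I=\bm d^*$ of a set $\I$ of $m\ge1$ pairs. The case $\bm d^*=\bm 0$ means that all of these pairs have collided. The {\it problem} is to find the infimum, over all stabilizing graphs, of the conditional risk of collision at a pair $j\notin\I$. The parameters $\tau,\beta,g,r$ are held fixed.

We write $\J=\I\cup\{j\}$ and let $V$ be the set of vehicles that belong to a pair in $\J$. Our lower bounds hold for all $\I$ and $j$. The matching constructions use the condition
\begin{equation}\label{eq:H}
|V|<n\qquad\text{or}\qquad |V|\le4 .
\end{equation}
Since $|V|\le2m+2$, condition \eqref{eq:H} holds whenever $m=1$ or $n\ge2m+3$.

\section{Preliminary Results}

\subsection{Stability and Steady-State Statistics}

We recall two facts from \cite{SGM}; see also \cite[Section IV]{LSM}. First, the noise-free platoon converges, exponentially fast, if and only if for every $k\ge2$ one has $\lambda_k\tau=a_k\sin a_k$ with $a_k\in(0,\pi/2)$ and $\beta\tau<a_k\cot a_k$. This requires $\beta\tau<1$, which we assume throughout. Define $\bar\chi\in(0,\pi/2)$ and $\bar\lambda$ by
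\[
\bar\chi\cot\bar\chi=\beta\tau,\qquad \bar\lambda\tau=\bar\chi\sin\bar\chi .
\]
Stability then reads $\lambda_n<\bar\lambda$. We denote by $\GG$ the set of all graphs with this property.

Second, define the {\it modal variance} $\varphi(\lambda)=\frac{g^2\tau^3}{2\pi}f(\lambda\tau,\beta\tau)$ for $\lambda\in(0,\bar\lambda)$, where
\[
f(s_1,s_2)=\int_\R\frac{\mathrm d\nu}{(s_1s_2-\nu^2\cos\nu)^2+\nu^2(s_1-\nu\sin\nu)^2}.
\]
For every graph in $\GG$,
\begin{equation}\label{eq:Sigma}
\bar{\bm d}\sim\mathcal N(r\bm 1,\Sigma),\qquad \Sigma=[\sigma_{ij}]=D\,\varphi(L)\,D^\top,\qquad \varphi(L):=\sum_{k=2}^n\varphi(\lambda_k)\bm q_k\bm q_k^\top .
\end{equation}

\subsection{The Smallest Modal Variance}

Our constructions depend on where $\varphi$ takes its minimum.

\begin{lemma}\label{lem:phi}
Let $s_2=\beta\tau$, and parametrize $s_1\in(0,\bar\lambda\tau)$ by $s_1=s_2\sin\chi\tan\chi$ with $\chi\in(0,\bar\chi)$. Put $\Theta=\chi-s_2\tan\chi$ and $\Xi=\artanh(\sin\chi)-s_2\sin\chi$. Then
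\begin{equation}\label{eq:closed}
f(s_1,s_2)=\frac{\pi\cos^2\chi}{s_2^3\sin^3\chi\,(1+\cos^2\chi)}\left(\cos\chi\,\cot\frac\Theta2+\tanh\frac\Xi2\right).
\end{equation}
The function $\varphi$ is smooth and positive, tends to infinity at both ends of $(0,\bar\lambda)$, and satisfies $\varphi'<0$ on $(0,\bar\lambda/2]$.
\end{lemma}

Let $\varphi_*$ be the minimum of $\varphi$ and let $\lambda_*$ be its largest minimizer. By Lemma \ref{lem:phi},
\begin{equation}\label{eq:l0}
\lambda_0:=2\lambda_*-\bar\lambda\in(0,\lambda_*).
\end{equation}
Since $\varphi(L)\succeq\varphi_*\Pi$, every graph in $\GG$ satisfies
\begin{equation}\label{eq:floor}
\Sigma\succeq\varphi_*T .
\end{equation}
Equality holds for the complete graph with all weights equal to $\lambda_*/n$, which we call $\mathcal K_*$.

\subsection{Risk Measures}

Given $\bar{\bm d}_\I=\bm d^*$, the distance $\bar d_j$ is normal with mean $r+\bm b^\top(\bm d^*-r\bm 1)$ and variance $\tilde\sigma^2$, where
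\[
\bm b=\Sigma_{\I\I}^{-1}\Sigma_{\I j},\qquad \tilde\sigma^2=\sigma_{jj}-\Sigma_{j\I}\Sigma_{\I\I}^{-1}\Sigma_{\I j}.
\]
For $\varepsilon\in(0,1)$, its AV@R is its mean over the lower tail of probability $\varepsilon$. As in \cite[Theorem 2]{LSM}, this equals
\begin{equation}\label{eq:avar}
\AV^{\I,j}_\varepsilon=r+\bm b^\top(\bm d^*-r\bm 1)-\ke\tilde\sigma,\qquad \ke=\frac{\exp\left(-[\operatorname{erf}^{-1}(2\varepsilon-1)]^2\right)}{\sqrt{2\pi}\,\varepsilon}.
\end{equation}
Larger values of $\AV^{\I,j}_\varepsilon$ are safer. For a fixed $c\ge1$, the risk of cascading collision of \cite{LSM} is
\[
\Risk^{\I,j}_\varepsilon=\Psi\big(\AV^{\I,j}_\varepsilon\big),\qquad
\Psi(x)=\begin{cases}0,&\text{if } x\ge r/c,\\ r/x-c,&\text{if } 0<x<r/c,\\ \infty,&\text{if } x\le0.\end{cases}
\]
With $\Psi(\infty)=0$, the map $\Psi$ is continuous and non-increasing into $[0,\infty]$. The infimum of the risk over a family of graphs, which we call its {\it best achievable risk}, is therefore $\Psi$ of the supremum of \eqref{eq:avar}.

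\section{Attainable Conditional Statistics}\label{sec:region}

The graph enters \eqref{eq:avar} only through $(\bm b,\tilde\sigma^2)$. On $\mathcal K_*$ these statistics are $(\bm b_0,\theta\varphi_*)$, where
\[
\bm b_0=T_{\I\I}^{-1}T_{\I j},\qquad \theta=2-T_{j\I}T_{\I\I}^{-1}T_{\I j}>0 .
\]
We measure departures from $\bm b_0$ in the norm $\|\bm x\|^2=\bm x^\top T_{\I\I}\bm x$. The next lemma shows that, on the pairs in $\J$, graphs realize every rank-one excess over the floor \eqref{eq:floor}.

\begin{lemma}\label{lem:realize}
Suppose that \eqref{eq:H} holds. For every $\bm v\in\R^{\J}$, there is a graph in $\GG$ with
\[
\Sigma_{\J\J}=\varphi_*T_{\J\J}+\bm v\bm v^\top .
\]
If $|V|\le4$, the graph can be chosen so that $\varphi(\lambda_k)\le\max\{\varphi(\lambda_0),\ \varphi_*+\bm v^\top T_{\J\J}^{-1}\bm v\}$ for all $k\ge2$.
\end{lemma}

These graphs are enough to produce all possible conditional statistics.

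\begin{theorem}\label{thm:region}
Suppose that the platoon \eqref{eq:dyn} is in steady state on a graph in $\GG$. Then $(\bm b,\tilde\sigma^2)$ belongs to
\[
\mathcal R=\Big\{(\bm b,\tilde\sigma^2)\ :\ \tilde\sigma^2>\varphi_*\big(\theta+\|\bm b-\bm b_0\|^2\big)\Big\}\cup\big\{(\bm b_0,\theta\varphi_*)\big\}.
\]
If \eqref{eq:H} holds, every point of $\mathcal R$ is produced by a graph in $\GG$.
\end{theorem}

Under \eqref{eq:H}, the designer can thus choose freely how the conditional mean responds to the snapshot, at a quadratic cost in conditional variance. Non-negativity of the weights imposes no further restriction. It does impose one when every vehicle is involved.

\begin{proposition}\label{prop:needed}
Let $n$ be even, let $j=n/2$, and let $\I$ consist of all other pairs. If $n$ is sufficiently large, some point of $\mathcal R$ is not produced by any graph in $\GG$.
\end{proposition}

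\section{Time-Delay Induced Fundamental Limits}\label{sec:limits}

\subsection{Best Achievable Risk for a General Snapshot}

The snapshot enters the limit through two numbers,
\[
\mu_0=r+\bm b_0^\top(\bm d^*-r\bm 1),\qquad \rho=\sqrt{(\bm d^*-r\bm 1)^\top T_{\I\I}^{-1}(\bm d^*-r\bm 1)} .
\]
The first is the conditional mean on $\mathcal K_*$. The second measures the distance of the snapshot from the target formation.

\begin{theorem}\label{thm:main}
Suppose that the platoon \eqref{eq:dyn} is in steady state and that $\bar{\bm d}_\I=\bm d^*$ is observed. Define
\begin{equation}\label{eq:main}
\AV_*=\begin{cases}\mu_0-\sqrt{\theta\,(\ke^2\varphi_*-\rho^2)},&\text{if }\rho^2\le\ke^2\varphi_*,\\[2pt] \infty,&\text{if }\rho^2>\ke^2\varphi_* .\end{cases}
\end{equation}
Every graph in $\GG$ satisfies $\AV^{\I,j}_\varepsilon\le\AV_*$, and hence $\Risk^{\I,j}_\varepsilon\ge\Psi(\AV_*)$. If \eqref{eq:H} holds, then
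\[
\sup_{\mathcal G\in\GG}\AV^{\I,j}_\varepsilon=\AV_*\qquad\text{and}\qquad\inf_{\mathcal G\in\GG}\Risk^{\I,j}_\varepsilon=\Psi(\AV_*).
\]
\end{theorem}

Under \eqref{eq:H}, the theorem is a two-sided feasibility test: no graph meets a risk target below $\Psi(\AV_*)$, and every target above it is met by a graph from Lemma \ref{lem:realize}.

\subsection{Multiple Collisions and a Single Collision}

For collisions, the quantities in \eqref{eq:main} can be read off from the locations. A {\it run} is a maximal set of consecutive pairs in $\I$.

\begin{corollary}\label{cor:multi}
Suppose that $\bm d^*=\bm 0$ and that the runs of $\I$ have lengths $\ell_1,\dots,\ell_p$. Let $m_1$ and $m_2$ be the lengths of the runs that contain $j-1$ and $j+1$, with length zero if there is no such run. Put
\[
N=\frac1{12}\sum_{k=1}^p\ell_k(\ell_k+1)(\ell_k+2).
\]
If $r^2N>\ke^2\varphi_*$, then $\AV_*=\infty$. Otherwise,
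\[
\AV_*=r\Big(1+\frac{m_1+m_2}2\Big)-\sqrt{\Big(\frac1{m_1+1}+\frac1{m_2+1}\Big)\big(\ke^2\varphi_*-r^2N\big)} .
\]
\end{corollary}

To state the case $m=1$, we introduce the noise index
\[
\eta=\frac{\ke\sqrt{2\varphi_*}}r .
\]
For a fixed value of $\beta\tau$, it is proportional to $\ke\,g\,\tau^{3/2}/r$. We write $\Risk_+^*,\Risk_0^*,\Risk_-^*$ for the best achievable risks among the graphs in $\GG$ with $\sigma_{ij}>0$, $\sigma_{ij}=0$, and $\sigma_{ij}<0$, respectively.

\begin{corollary}\label{cor:single}
Let $n\ge3$, $\I=\{i\}$, and $\bar d_i=0$. Then $\Risk_+^*=\Risk_0^*=\Psi\big(r(1-\eta)\big)$, and the best achievable risk over all of $\GG$ is
\[
\Risk_-^*=\begin{cases}0,&\text{if }\eta<1,\\[2pt]
\Psi\Big(r\big(1-\sqrt{\eta^2-1}\big)\Big),&\text{if }\eta\ge1\text{ and }|i-j|>1,\\[4pt]
\Psi\Big(\frac r2\big(3-\sqrt{3(\eta^2-1)}\big)\Big),&\text{if }\eta\ge1\text{ and }|i-j|=1.\end{cases}
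\]
In particular, the risk is infinite on every graph in $\GG$ if and only if $\eta\ge\sqrt2$ for non-adjacent pairs, or $\eta\ge2$ for adjacent pairs.
\end{corollary}

\begin{remark}\label{rem:compare}
Theorem 5 of \cite{LSM} concerns $\beta\tau\in[0.1,0.9]$ and the graphs with $0.1\le\lambda_k\tau\le\bar\lambda\tau-0.1$ for $k\ge2$. These graphs belong to $\GG$, so our lower bounds apply to them, although our exactness statements refer to $\GG$. For $\sigma_{ij}<0$, the estimate given there is $0$ at every noise level, whereas $\Risk_-^*$ takes every value in $[0,\infty]$.

For $\sigma_{ij}>0$, the estimate given there does not depend on $g$, and it is positive when $c$ is close to $1$. In that case it cannot hold for small noise. To see this, let $|i-j|>1$, $\bm q=(\tilde{\bm e}_i+\tilde{\bm e}_j)/2$, and $L=\frac{\bar\lambda}2\Pi-\alpha\bm q\bm q^\top$ with a small $\alpha>0$. This graph is in the class above, and $\sigma_{ij}=\varphi(\bar\lambda/2-\alpha)-\varphi(\bar\lambda/2)>0$. The ratio $b=\sigma_{ij}/\sigma_{ii}$ does not depend on $g$. As $g\to0$, the risk tends to $\Psi(r(1-b))$, which tends to $0$ with $\alpha$.
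\end{remark}

\subsection{Graphs with Capped Modal Variances}

When $\rho>0$, the graphs that we use to approach $\AV_*$ have an eigenvalue close to $\bar\lambda$, and hence a mode of large variance. A designer may wish to exclude them. For $\varphi_*\le\bar\varphi<\infty$, let $\GG(\bar\varphi)$ consist of the graphs in $\GG$ with $\varphi(\lambda_k)\le\bar\varphi$ for all $k\ge2$. The class in Remark \ref{rem:compare} is contained in a set of this form.

\begin{theorem}\label{thm:cap}
Suppose that the platoon \eqref{eq:dyn} is in steady state and that $\bar{\bm d}_\I=\bm d^*$ is observed. Every graph in $\GG(\bar\varphi)$ satisfies
\begin{equation}\label{eq:cap}
\AV^{\I,j}_\varepsilon\le\mu_0+\sqrt\theta\max_{\varphi_*\le x\le\bar\varphi}\left[\rho\sqrt{\Big(\frac x{\varphi_*}-1\Big)\Big(1-\frac x{\bar\varphi}\Big)}-\ke\sqrt x\right].
\end{equation}
If $|V|\le4$, as is the case for $m=1$, and if $\bar\varphi\ge\varphi(\lambda_0)$, then a graph in $\GG(\bar\varphi)$ attains equality.
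\end{theorem}

\section{Unknown Collision Locations and the Complete Graph}\label{sec:minimax}

So far the graph could depend on $\I$ and $j$. We now require it to be chosen first. For a given $m\ge1$, define the worst-case AV@R
\[
\AV^{\rm w}_m(\mathcal G)=\min\Big\{\AV^{\I,j}_\varepsilon\ :\ 1\le|\I|\le m,\ j\notin\I,\ \bm d^*=\bm 0\Big\}.
\]
The worst-case risk is $\Psi(\AV^{\rm w}_m(\mathcal G))$. Negative correlations still help, but many distances cannot all be strongly negatively correlated with each other. The next result gives the exact length at which their benefit no longer covers the added variance.

\begin{theorem}\label{thm:minimax}
Let $n\ge6$ and $m\ge1$. Then $\AV^{\rm w}_m(\mathcal K_*)=r(1-\eta)$, and the following hold.

\noindent\underline{\textup{Case (i)}}: If $\lfloor n/2\rfloor\ge1+2/\eta$, every graph in $\GG$ satisfies $\AV^{\rm w}_m(\mathcal G)\le r(1-\eta)$, with equality only if $\Sigma=\varphi_*T$.

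\noindent\underline{\textup{Case (ii)}}: If $\lfloor n/2\rfloor<1+2/\eta$, there are graphs in $\GG$, with weights arbitrarily close to those of $\mathcal K_*$, such that $\AV^{\rm w}_m(\mathcal G)>r(1-\eta)$.
\end{theorem}

In terms of the risk, this gives a sufficient length that does not involve the noise or the time-delay.

\begin{corollary}\label{cor:minimax}
Let $c>1$ and $\lfloor n/2\rfloor\ge(3c-1)/(c-1)$. Then, for every $m\ge1$, the graph $\mathcal K_*$ minimizes the worst-case risk over $\GG$, and the minimum is $\Psi\big(r(1-\eta)\big)$.
\end{corollary}

\section{Case Studies}\label{sec:case}

We take $n=20$ and $c=1.1$, as in the case studies of \cite{LSM}. Table \ref{tab} lists best achievable risks over $\GG$, computed from Corollaries \ref{cor:multi} and \ref{cor:single}. In the last column, the two collided pairs are adjacent neither to each other nor to pair $j$.

\begin{table}[h]
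\centering
\caption{Best achievable risk for $n=20$ and $c=1.1$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\eta$ & one collision, $\sigma_{ij}\ge0$ & one collision, $|i-j|>1$ & one collision, $|i-j|=1$ & two collisions\\
\midrule
$0.5$ & $0.9$ & $0$ & $0$ & $0$\\
$1.25$ & $\infty$ & $2.9$ & $0.076$ & $0$\\
$1.5$ & $\infty$ & $\infty$ & $0.781$ & $0.9$\\
$2$ & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

For this value of $c$, the estimates of \cite[Theorem 5]{LSM} for $\sigma_{ij}>0$ and $\sigma_{ij}<0$ are zero in every row. Case (i) of Theorem \ref{thm:minimax} applies for $\eta\ge2/9$, so the column for $\sigma_{ij}\ge0$ also gives the smallest worst-case risk. Comparing it with the other columns shows the value of knowing the locations at the design stage.

As a check on \eqref{eq:closed}, it gives $f(1.111,0.22)\approx25.46$, in agreement with the numerical minimum $25.4603$ reported in \cite{LSM}. No numerical evaluation of $f$ is used in the proofs.

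\section{Conclusion and Discussion}

For platoons with uniform noise, we obtained a lower bound on the risk of cascading collisions for every snapshot, and proved that it is the exact infimum under \eqref{eq:H}. For $n\ge6$, we also determined when the complete graph $\mathcal K_*$ has the best worst-case AV@R.

Three questions are left open. The first is the exact infimum when $n\ge5$ and every vehicle is involved, which requires $m\ge n/2-1$. Proposition \ref{prop:needed} shows that a new constraint appears there. The second is whether \eqref{eq:cap} is attained outside the cases stated in Theorem \ref{thm:cap}. The third is the optimal worst-case value in Case (ii) of Theorem \ref{thm:minimax}.

\appendix

\noindent\textbf{Proof of Lemma \ref{lem:phi}:}
Write $\sn=\sin\chi$ and $\cs=\cos\chi$. The map $\chi\mapsto s_1=s_2\sn^2/\cs$ increases from $0$ to $\bar\lambda\tau$ on $(0,\bar\chi)$. On this interval $0<\Theta<\chi$ and $\Xi>0$, and $\Theta$ vanishes at $\bar\chi$.

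\noindent\underline{Step 1: the formula.} We solve a boundary value problem for the autocorrelation, following the delay Lyapunov method \cite{KM,JVM}. Let $y$ vanish on $(-\infty,0]$ and solve
\[
y''(t)+s_1y'(t-1)+s_1s_2y(t-1)=0\quad(t>0),\qquad y'(0+)=1 .
\]
By stability, $y$, $y'$, and $y''$ decay exponentially. The squared modulus of the Fourier transform of $y$ is the integrand of $f$. Hence $f=2\pi R(0)$, where $R(t)=\int y(u)y(u+t)\,\mathrm du$. The function $R$ is even and of class $C^2$, with $R''(t)=-\int y'(u)y'(u+t)\,\mathrm du$. Therefore
\begin{equation}\label{eq:bc}
R'(0)=0,\qquad R'''(0+)=-\int_0^\infty y'y''\,\mathrm du=\tfrac12 .
\end{equation}
For $t>0$, $R$ solves the same delay equation as $y$. By evenness, on $(0,1)$ this reads
\[
R''=\mathcal MR,\qquad(\mathcal MR)(t):=s_1R'(1-t)-s_1s_2R(1-t).
\]
In particular, $R$ is smooth on $[0,1]$. The operator $\mathcal M$ commutes with the second derivative, and $\mathcal M^2R=-s_1^2R''+s_1^2s_2^2R$. Thus $R''''+s_1^2R''-s_1^2s_2^2R=0$. The characteristic roots are $\pm\mathrm i\omega$ and $\pm\gamma$, where $\omega=s_2\sn/\cs$ and $\gamma=s_2\sn$.

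Put $\zeta=\artanh\sn$. Then $s_1/\omega=\sn$, $s_1s_2/\omega^2=\cs$, $s_1/\gamma=\sinh\zeta$, and $s_1s_2/\gamma^2=\cosh\zeta$. Also $\Theta=\chi-\omega$ and $\Xi=\zeta-\gamma$. By the addition formulas, the four solutions
\[
\cos(\omega t+\tfrac\Theta2),\quad\sin(\omega t+\tfrac\Theta2),\quad\sinh(\gamma t+\tfrac\Xi2),\quad\cosh(\gamma t+\tfrac\Xi2)
\]
are eigenfunctions of $\mathcal M$ with eigenvalues $-\omega^2$, $\omega^2$, $\gamma^2$, and $-\gamma^2$. So $R''=\mathcal MR$ forces
\[
R(t)=A_1\cos(\omega t+\tfrac\Theta2)+A_2\sinh(\gamma t+\tfrac\Xi2).
\]
Conditions \eqref{eq:bc} give $A_1\omega\sin\frac\Theta2=A_2\gamma\cosh\frac\Xi2=\frac1{2(\omega^2+\gamma^2)}$. Hence
\[
f=\frac\pi{\omega^2+\gamma^2}\Big(\frac1\omega\cot\frac\Theta2+\frac1\gamma\tanh\frac\Xi2\Big),
\]
which is \eqref{eq:closed}. Smoothness, positivity, and divergence at both ends follow from the formula.

\noindent\underline{Step 2: a bound on the derivative.} Primes now denote derivatives in $\chi$. We have $s_2^3f/\pi=(F_1+F_2)/F_3$, where $F_1=\cs\cot\frac\Theta2$, $F_2=\tanh\frac\Xi2$, and $F_3=\sn^3(1+\cs^2)/\cs^2$. Direct differentiation gives
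\[
\frac{F_1'}{F_1}=-\frac\sn\cs-\frac{\Theta'}{\sin\Theta},\qquad\frac{F_2'}{F_2}=\frac{\Xi'}{\sinh\Xi}\le\frac{\Xi'}\Xi,\qquad\frac{F_3'}{F_3}=\frac{3\cs}\sn+\frac{2\sn}{\cs(1+\cs^2)} .
\]
Split $\Xi=(1-s_2)\sn+(\zeta-\sn)$. The first term has logarithmic derivative $\cs/\sn$. The second has derivative $\sn^2/\cs$, and $(5/3)^l\ge1+2l/3$ gives
\[
\zeta-\sn=\sum_{l\ge0}\frac{\sn^{2l+3}}{2l+3}\ge\frac{\sn^3}{3-9\sn^2/5}.
\]
Both terms are positive, so $\Xi'/\Xi\le3\cs/\sn+6\sn/(5\cs)$. It follows that
\[
\Big(\frac{F_2}{F_3}\Big)'\le\frac{F_2}{F_3}\,\frac\sn\cs\Big(\frac65-\frac2{1+\cs^2}\Big)\le\frac{F_2}{F_3}\,\frac\sn5\le\frac{F_1}{F_3}\,\frac\sn{5\cs}.
\]
The second inequality amounts to $(6-\cs)(1+\cs^2)\le10$, which holds because the left side is convex on $[0,1]$ with end values $6$ and $10$. The third uses $F_2<1<F_1/\cs$. Adding $(F_1/F_3)'$ and using $2/(1+\cs^2)\ge1$, we obtain
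\begin{equation}\label{eq:der}
\Big(\frac{F_1+F_2}{F_3}\Big)'\le\frac{F_1}{F_3}\Big(-\frac{\Theta'}{\sin\Theta}-\frac{3\cs}\sn-\frac{9\sn}{5\cs}\Big).
\end{equation}

\noindent\underline{Step 3: the sign.} Let $s_1\le\bar\lambda\tau/2$. If $\Theta'\ge0$, the right side of \eqref{eq:der} is negative. Suppose that $\Theta'<0$. The function
\[
-\frac{\mathrm d\Theta}{\mathrm ds_1}=\frac{\sn-(1-s_2)/\sn}{s_2(1+\cs^2)}
\]
has an increasing numerator and a positive decreasing denominator, so it increases once it is positive. Integrating from $s_1$ to $\bar\lambda\tau$, where $\Theta=0$, gives
\[
\Theta\ge(\bar\lambda\tau-s_1)\Big(-\frac{\mathrm d\Theta}{\mathrm ds_1}\Big)\ge s_1\Big(-\frac{\mathrm d\Theta}{\mathrm ds_1}\Big).
\]
Thus $-\Theta'/\Theta\le s_1'/s_1=2\cs/\sn+\sn/\cs$. Since $\Theta/\sin\Theta\le\chi/\sn$,
\[
-\frac{\Theta'}{\sin\Theta}\le\frac\chi\sn\Big(\frac{2\cs}\sn+\frac\sn\cs\Big).
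\]
If $\chi\le\pi/4$, then $\chi/\sn<3/2$, and the right side is at most $3\cs/\sn+\frac32\sn/\cs$. If $\chi>\pi/4$, then $\chi/\sn\le\pi/2$ and $\cs<\sn$, and it is at most $3\cs/\sn+(\frac{3\pi}2-3)\sn/\cs$. Both $\frac32$ and $\frac{3\pi}2-3$ are less than $\frac95$, so the right side of \eqref{eq:der} is negative. \hfill$\square$

\vspace{0.2cm}
\noindent\textbf{Proof of Lemma \ref{lem:realize}:}
For $\bm v=\bm 0$, take $\mathcal K_*$. Let $\bm v\ne\bm 0$, and let $D_\J$ consist of the rows of $D$ indexed by $\J$. Suppose that we have a set $W\supseteq V$ and a vector $\bm p$ in the range of $\Pi_W$ such that
\begin{equation}\label{eq:p}
D_\J\bm p=\bm v,\qquad |W|\,p_lp_{l'}\le|\bm p|^2\quad\text{for all distinct }l,l'\in W .
\end{equation}
By Lemma \ref{lem:phi}, there is $\lambda\in(\lambda_*,\bar\lambda)$ with $\varphi(\lambda)=\varphi_*+|\bm p|^2$. Set
\[
L=\lambda_0\Pi+(\lambda_*-\lambda_0)\Pi_W+(\lambda-\lambda_*)\frac{\bm p\bm p^\top}{|\bm p|^2}.
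\]
This matrix is symmetric with zero row sums. By \eqref{eq:l0}, $\lambda_*-\lambda_0=\bar\lambda-\lambda_*>\lambda-\lambda_*$. Hence, for distinct $l,l'\in W$,
\[
k_{ll'}=\frac{\lambda_0}n+\frac{\lambda_*-\lambda_0}{|W|}-(\lambda-\lambda_*)\frac{p_lp_{l'}}{|\bm p|^2}\ge\frac{\lambda_0}n>0 .
\]
All other weights equal $\lambda_0/n$. The non-zero eigenvalues of $L$ are among $\lambda_0,\lambda_*,\lambda$, so the graph is in $\GG$, and
\[
\varphi(L)=\varphi(\lambda_0)(\Pi-\Pi_W)+\varphi_*\Pi_W+\bm p\bm p^\top .
\]
The rows of $D_\J$ lie in the range of $\Pi_W$, so \eqref{eq:Sigma} gives $\Sigma_{\J\J}=\varphi_*T_{\J\J}+\bm v\bm v^\top$.

It remains to arrange \eqref{eq:p}. The vector $\bm p_0=D_\J^\top T_{\J\J}^{-1}\bm v$ lies in the range of $\Pi_V$ and satisfies $D_\J\bm p_0=\bm v$. Note that $|V|\ge3$.

\noindent\underline{Case 1: $|V|\le4$.} Take $W=V$ and $\bm p=\bm p_0$. If $x=p_l+p_{l'}$, then the remaining one or two entries in $V$ sum to $-x$. Hence $|\bm p|^2\ge x^2/2+x^2/2\ge4p_lp_{l'}$, which gives \eqref{eq:p}. Since $|\bm p|^2=\bm v^\top T_{\J\J}^{-1}\bm v$, the bound on the modal variances holds as well.

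\noindent\underline{Case 2: $|V|<n$.} Choose a vehicle $o\notin V$. Put $W=V\cup\{o\}$ and $\bm u=|V|\bm e_o-\sum_{l\in V}\bm e_l$. Then $\bm u$ lies in the range of $\Pi_W$, and $D_\J\bm u=\bm 0$ because $\bm u$ is constant on $V$. For distinct $l,l'\in W$,
\[
|W|\,u_lu_{l'}\le|W|<|V|\,|W|=|\bm u|^2 .
\]
The inequality is strict, so $\bm p=\bm p_0+M\bm u$ satisfies \eqref{eq:p} for all large $M$. \hfill$\square$

\vspace{0.2cm}
\noindent\textbf{Proof of Theorem \ref{thm:region}:}
Given $(\bm b,\tilde\sigma^2)$, define $\bm w,\bm z\in\R^\J$ by
\begin{equation}\label{eq:wz}
\bm w_\I=-\bm b,\qquad w_j=1,\qquad\bm z=\tilde\sigma^2\bm e_j-\varphi_*T_{\J\J}\bm w .
\end{equation}
Completing the square gives $\bm w^\top T_{\J\J}\bm w=\theta+\|\bm b-\bm b_0\|^2$, so
\begin{equation}\label{eq:excess}
\bm w^\top\bm z=\tilde\sigma^2-\varphi_*\big(\theta+\|\bm b-\bm b_0\|^2\big).
\end{equation}
A graph produces $(\bm b,\tilde\sigma^2)$ if and only if $\Sigma_{\J\J}\bm w=\tilde\sigma^2\bm e_j$. With $E=\Sigma_{\J\J}-\varphi_*T_{\J\J}$, this is the equation $E\bm w=\bm z$.

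Suppose that a graph produces the point. By \eqref{eq:floor}, $E\succeq0$, so $\bm w^\top\bm z\ge0$. If equality holds, then $\bm z=E\bm w=\bm 0$. The entries of $\bm z$ in $\I$ then give $\bm b=\bm b_0$, and \eqref{eq:excess} gives $\tilde\sigma^2=\theta\varphi_*$. Thus the point lies in $\mathcal R$.

Conversely, $\mathcal K_*$ produces $(\bm b_0,\theta\varphi_*)$. Every other point of $\mathcal R$ has $\bm w^\top\bm z>0$. Under \eqref{eq:H}, apply Lemma \ref{lem:realize} with $\bm v=\bm z/\sqrt{\bm w^\top\bm z}$. The resulting graph has $E\bm w=\bm v\bm v^\top\bm w=\bm z$. \hfill$\square$

\vspace{0.2cm}
\noindent\textbf{Proof of Proposition \ref{prop:needed}:}
Let $n\ge4$. Let $\bm h$ equal $-\frac12$ on the first $n/2$ vehicles and $\frac12$ on the others. Then $D\bm h=\bm e_j$ and $|\bm h|=\sqrt n/2$. The unit vector $\bm q=\tilde{\bm e}_1/\sqrt2$ is orthogonal to $\bm h$. Put
\[
\bm u=\frac{\bm h}{|\bm h|^2}+\frac{\bm q}{|\bm h|}.
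\]
Since $\bm u\perp\bm 1$, we have $\bm u=D^\top\bm w$ for some $\bm w$, with $w_j=\bm u^\top\bm h=1$ and $\bm w^\top T\bm w=2/|\bm h|^2$. So $\bm b=-\bm w_\I$ and $\tilde\sigma^2=3\varphi_*/|\bm h|^2$ define a point of $\mathcal R$.

Suppose that a graph produces this point. Then $D\varphi(L)\bm u=\tilde\sigma^2D\bm h$, and hence $\varphi(L)\bm u=\tilde\sigma^2\bm h$, as both sides are orthogonal to $\bm 1$. The function $F=\varphi_*/\varphi$ extends continuously to $[0,\bar\lambda]$ by Lemma \ref{lem:phi}. We get $F(L)\bm h=|\bm h|^2\bm u/3$, so $\bm q^\top F(L)\bm h=|\bm h|/3$.

Fix a polynomial $Q$, independent of $n$, with $|F-Q|\le1/6$ on $[0,\bar\lambda]$. The diagonal entries of $L$ are at most $\lambda_n<\bar\lambda$. Since the weights are non-negative, the absolute row sums of $L$ are at most $2\bar\lambda$. The entries of $Q(L)\bm h$ are therefore bounded in absolute value by a constant $K$ that depends on neither $n$ nor the graph. It follows that $|\bm h|/3\le|\bm h|/6+\sqrt2K$, which is false for large $n$. \hfill$\square$

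\vspace{0.2cm}
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Let $X=\|\bm b-\bm b_0\|$. By \eqref{eq:avar} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\AV^{\I,j}_\varepsilon\le\mu_0+\rho X-\ke\tilde\sigma .
\end{equation}
For each $X\ge0$, some $\bm b$ gives equality. If $\rho>0$, take $\bm b=\bm b_0+(X/\rho)\,T_{\I\I}^{-1}(\bm d^*-r\bm 1)$. If $\rho=0$, any $\bm b$ at distance $X$ from $\bm b_0$ will do. Hence the supremum of \eqref{eq:avar} over $\mathcal R$ is $\mu_0+\sup_{X\ge0}H(X)$, where
\[
H(X)=\rho X-\ke\sqrt{\varphi_*(\theta+X^2)} .
\]
If $\rho^2>\ke^2\varphi_*$, then $H(X)\to\infty$ as $X\to\infty$. Otherwise put $\delta=\sqrt{\ke^2\varphi_*-\rho^2}$. The Cauchy--Schwarz inequality in the plane gives
\[
\rho X+\delta\sqrt\theta\le\ke\sqrt{\varphi_*}\,\sqrt{X^2+\theta},
\]
that is, $H(X)\le-\delta\sqrt\theta$. If $\delta>0$, equality holds at $X=\rho\sqrt\theta/\delta$. If $\delta=0$, then $H(X)\to0$ as $X\to\infty$. So the supremum over $\mathcal R$ is $\AV_*$ in all cases. Theorem \ref{thm:region} and the properties of $\Psi$ complete the proof. \hfill$\square$

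\vspace{0.2cm}
\noindent\textbf{Proof of Corollary \ref{cor:multi}:}
The matrix $T_{\I\I}$ is block diagonal, with one tridiagonal block $T_\ell$ for each run of length $\ell$. Substitution shows that
\[
(T_\ell^{-1}\bm 1)_k=\frac{k(\ell+1-k)}2,\qquad(T_\ell^{-1}\bm e_1)_k=\frac{\ell+1-k}{\ell+1}.
\]
The entries of the first vector sum to $\ell(\ell+1)(\ell+2)/12$. Thus $\bm 1^\top T_{\I\I}^{-1}\bm 1=N$ and $\rho^2=r^2N$. The vector $T_{\I j}$ equals $-1$ at those of $j-1,j+1$ that lie in $\I$, and vanishes elsewhere. Such indices are ends of runs. Therefore
\[
\mu_0=r+\frac{r(m_1+m_2)}2,\qquad\theta=2-\frac{m_1}{m_1+1}-\frac{m_2}{m_2+1}=\frac1{m_1+1}+\frac1{m_2+1}.
\]
Inserting these values in \eqref{eq:main} gives the result. \hfill$\square$

\vspace{0.2cm}
\noindent\textbf{Proof of Corollary \ref{cor:single}:}
Condition \eqref{eq:H} holds, and $b=\sigma_{ij}/\sigma_{ii}$ has the sign of $\sigma_{ij}$. We have $N=1/2$ and $\ke^2\varphi_*=r^2\eta^2/2$. Theorem \ref{thm:main} and Corollary \ref{cor:multi} then give the displayed value as the infimum over $\GG$. In the proof of Theorem \ref{thm:main}, it is approached with $b<b_0\le0$, so it also equals $\Risk_-^*$. The thresholds $\sqrt2$ and $2$ are the values of $\eta$ at which the argument of $\Psi$ vanishes.

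The quantity $\theta+\|b-b_0\|^2$ equals $2(1+b^2)$ for non-adjacent pairs and $2(1+b+b^2)$ for adjacent pairs. For $b\ge0$, Theorem \ref{thm:region} gives $\tilde\sigma^2\ge2\varphi_*$, so
\[
\AV^{\I,j}_\varepsilon=r(1-b)-\ke\tilde\sigma\le r(1-\eta).
\]
The point $(0,2\varphi_*)$ is a limit of points of $\mathcal R$ with $b=0$, and also of points with $b>0$. Hence $r(1-\eta)$ is the supremum in both cases. \hfill$\square$

\vspace{0.2cm}
\noindent\textbf{Proof of Theorem \ref{thm:cap}:}
We use $\bm w$ and $\bm z$ from \eqref{eq:wz}, and put $\Delta=\bar\varphi-\varphi_*$, $X=\|\bm b-\bm b_0\|$, and $x=\tilde\sigma^2/\theta$. Since $\bm e_j^\top T_{\J\J}^{-1}\bm e_j=1/\theta$,
\[
\bm z^\top T_{\J\J}^{-1}\bm z=\theta(x-\varphi_*)^2+\varphi_*^2X^2,\qquad\bm w^\top\bm z=\theta(x-\varphi_*)-\varphi_*X^2 .
\]
Consequently,
\begin{equation}\label{eq:ellipse}
\bm z^\top T_{\J\J}^{-1}\bm z\le\Delta\,\bm w^\top\bm z\quad\Longleftrightarrow\quad X^2\le\theta\Big(\frac x{\varphi_*}-1\Big)\Big(1-\frac x{\bar\varphi}\Big).
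\end{equation}

For a graph in $\GG(\bar\varphi)$, the matrix $E=\Sigma_{\J\J}-\varphi_*T_{\J\J}$ satisfies $0\preceq E\preceq\Delta T_{\J\J}$. So $\hat E=T_{\J\J}^{-1/2}ET_{\J\J}^{-1/2}$ has its spectrum in $[0,\Delta]$, and $\hat E^2\preceq\Delta\hat E$. This is the familiar step behind the Kantorovich inequality \cite{HJ}. It gives $ET_{\J\J}^{-1}E\preceq\Delta E$. Since $\bm z=E\bm w$, both inequalities in \eqref{eq:ellipse} hold. In particular $x\in[\varphi_*,\bar\varphi]$, and \eqref{eq:cs} yields \eqref{eq:cap}.

For the converse, take a maximizer $x$ in \eqref{eq:cap}. Choose $X$ with equality in \eqref{eq:ellipse}, and $\bm b$ with equality in \eqref{eq:cs}. If $\bm z=\bm 0$, the point is produced by $\mathcal K_*$. Otherwise, \eqref{eq:ellipse} shows that $\bm w^\top\bm z>0$ and that $\bm v=\bm z/\sqrt{\bm w^\top\bm z}$ satisfies $\bm v^\top T_{\J\J}^{-1}\bm v\le\Delta$. The graph of Lemma \ref{lem:realize} produces the point. It belongs to $\GG(\bar\varphi)$ because $|V|\le4$ and $\varphi(\lambda_0)\le\bar\varphi$. \hfill$\square$

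\vspace{0.2cm}
\noindent\textbf{Proof of Theorem \ref{thm:minimax}:}
On $\mathcal K_*$ we have $\AV^{\I,j}_\varepsilon=\mu_0-\ke\sqrt{\theta\varphi_*}$. By the proof of Corollary \ref{cor:multi}, this is at least $r(1-\eta)$, with equality exactly when $j$ is adjacent to no pair of $\I$. This proves the first claim. Put $k=\lfloor n/2\rfloor\ge3$ and $\varrho=1/(k-1)\le1/2$. Case (i) is the case $\varrho/\eta\le1/2$.

\noindent\underline{Case (i)}: Suppose that $\AV^{\rm w}_m(\mathcal G)\ge r(1-\eta)$. It suffices to show that the matrix $P=(\Sigma-\varphi_*T)/(2\varphi_*)\succeq0$ vanishes. Let $|i-j|>1$ and $B=-P_{ij}/(1+P_{ii})$. By \eqref{eq:avar}, the inequality $\AV^{\{i\},j}_\varepsilon\ge r(1-\eta)$ reads
\begin{equation}\label{eq:gain}
1+\frac B\eta\ge\sqrt{1+P_{jj}-B^2(1+P_{ii})} .
\end{equation}
The right side is at least $1$ because $P_{ij}^2\le P_{ii}P_{jj}$. Hence $B\ge0$.

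There are $k$ odd indices in $\{1,\dots,n-1\}$, and no two are adjacent. Assume that $P_{ii}>0$ for all of them. We use the classical simplex bound \cite{Rankin}: evaluate the quadratic form of $P$ at the vector with entries $P_{ii}^{-1/2}$ at the odd indices and zeros elsewhere. The value is non-negative, so some distinct odd $i,j$ satisfy $P_{ij}\ge-\varrho\sqrt{P_{ii}P_{jj}}$. Label them so that $x:=P_{ii}\le y:=P_{jj}$. Then $0\le B\le\varrho\sqrt{xy}/(1+x)$. Squaring \eqref{eq:gain} gives
\[
y\le\frac{2B}\eta+\frac{B^2}{\eta^2}+B^2(1+x)\le\frac{\sqrt{xy}}{1+x}+\frac{xy}{4(1+x)^2}+\frac{xy}{4(1+x)}\le y\,\frac{1+x/2}{1+x}<y,
\]
a contradiction. So $P_{ii}=0$ for some $i$.

If $P_{ii}=0$, then row $i$ of $P$ vanishes, and \eqref{eq:gain} gives $P_{jj}=0$ for every $j$ with $|i-j|>1$. Since $n\ge6$, any two indices are joined by a chain of such steps. Hence the diagonal of $P$ vanishes, and $P=0$.

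\noindent\underline{Case (ii)}: Let $P^0_{ij}=1$ if $\lceil i/2\rceil=\lceil j/2\rceil$, and $P^0_{ij}=-\varrho$ otherwise. This is a Gram matrix of unit vectors pointing to the $k$ vertices of a regular simplex, so $P^0\succeq0$. Also $P^0_{ij}=-\varrho$ whenever $|i-j|>1$. Write
\[
2\varphi_*D^\top T^{-1}P^0T^{-1}D=\sum_{l=2}^n\gamma_l\bm u_l\bm u_l^\top,
\]
where $\gamma_l\ge0$ and the $\bm u_l$ form an orthonormal basis of $\bm 1^\perp$. For $\alpha>0$, let $\nu_l$ be the smallest solution of $\varphi(\nu_l)=\varphi_*+\alpha\gamma_l$ in $[\lambda_*,\bar\lambda)$. Since $\varphi>\varphi_*$ on $(\lambda_*,\bar\lambda)$, we have $\nu_l\to\lambda_*$ as $\alpha\to0$. Thus $L=\sum_l\nu_l\bm u_l\bm u_l^\top$ tends to $\lambda_*\Pi$. For small $\alpha$, it is the Laplacian of a graph in $\GG$, with
\[
\Sigma=\varphi_*(T+2\alpha P^0).
\]

If $j$ is adjacent to a pair of $\I$, then $\AV^{\I,j}_\varepsilon>r(1-\eta)$ at $\alpha=0$, and hence for small $\alpha$. Otherwise,
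\[
\bm b=-2\alpha\varrho\,T_{\I\I}^{-1}\bm 1+O(\alpha^2),\qquad\tilde\sigma\le\sqrt{\sigma_{jj}}\le\sqrt{2\varphi_*}\,(1+\alpha/2).
\]
Since $\bm 1^\top T_{\I\I}^{-1}\bm 1=N\ge1/2$, equation \eqref{eq:avar} gives
\[
\AV^{\I,j}_\varepsilon\ge r(1-\eta)+\alpha r\Big(\varrho-\frac\eta2\Big)+O(\alpha^2).
\]
Here $\varrho>\eta/2$. There are finitely many choices of $(\I,j)$, so $\AV^{\rm w}_m>r(1-\eta)$ for all small $\alpha>0$. \hfill$\square$

\vspace{0.2cm}
\noindent\textbf{Proof of Corollary \ref{cor:minimax}:}
The hypothesis implies $n\ge6$. If $\eta\le1-1/c$, the worst-case risk of $\mathcal K_*$ is $\Psi(r(1-\eta))=0$, which is minimal. Otherwise $1+2/\eta<(3c-1)/(c-1)\le\lfloor n/2\rfloor$, and Case (i) of Theorem \ref{thm:minimax} applies. \hfill$\square$

\end{document}
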